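# THE PRICE OF NOT KNOWING THE NOISE IN BLIND RANDOM SEARCH

Claude

*Autonomous unpublished manuscript*

## §1. Universality and its price

Pure random search obeys a simple law. Let $F$ be the distribution function of the amount by which a random probe misses the minimum, and let $D_n$ be the amount by which the best of $n$ probes misses it. If $F$ is continuous, then $nF(D_n)$ is asymptotically exponential. Additive noise can destroy this law, and even convergence itself.

Yakowitz and Fisher (1973) and Devroye (1977) found that convergence can be rescued under every noise distribution by returning to old probes and comparing ranks. Devroye and Krzyżak (2002) developed this theory, and noted that their universal methods converge more slowly, even when the noise is absent. Behind that remark lies a basic question. Must a searcher who does not know the noise be slower than one who does?

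We answer this question for *blind* algorithms, which use the observed values but not the coordinates of the probes, and for every problem with $F(0)=0$. The answer depends on one number, the *entropy*

$$H(F)=\sum_{k\ge0}w_k\log\Big(2+\frac1{w_k}\Big),\qquad w_k=4^kF(2^{-k}).$$

If $H(F)<\infty$, one algorithm is asymptotically as good, for every noise density, as the best algorithm that is told the density. Not even a constant factor is lost, and no moments, symmetry or smoothness are assumed. Its error is asymptotically that of noiseless pure random search with $\rho n$ probes, where $\rho\in(0,1]$ is the value of a stopping problem. The algorithm needs only upper and lower envelopes for $F$, and a single version serves all $F(\epsilon)\sim C\epsilon^\beta$ with $\beta>2$.

If $H(F)=\infty$, every algorithm that is not told the noise loses an unbounded factor, along a sequence of accuracies, for all noise densities outside a meager set. Thus the price of ignorance is either one or infinity. For a nondegenerate quadratic minimum in $\mathbb R^d$, it is one exactly when $d\ge5$.

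## §2. Formulation of the problem

A search problem consists of a measurable function $Q$ and a probability measure $\mu$ such that $q=\operatorname{ess\,inf}Q(X)>-\infty$, where $X$ has law $\mu$. Let $F$ be the distribution function of $\Delta=Q(X)-q$. Then $F(\epsilon)>0$ for all $\epsilon>0$. **We assume throughout that $F(0)=0$.**

Let $X_1,X_2,\dots$ be independent with law $\mu$, put $\Delta_i=Q(X_i)-q$, and consider the table

$$Y_{ij}=Q(X_i)+\eta_{ij}.$$

The $\eta_{ij}$ are i.i.d. with law $G$ and independent of the points. At each step, an *algorithm* either opens the next row and reads its first entry, or reads the next entry of a row already opened. After $n$ observations it reports an opened row $I$, and its error is $D_n=\Delta_I$. All choices are Borel functions of the values read and of an independent random element $U$. All our algorithms are blind in this sense. They may depend on the horizon $n$, and are called *anytime* if they do not.

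Let $T_i$ be the number of entries read in row $i$. Then $\sum_{i\le n}T_i=n$, and

$$[T_1=t_1,\dots,T_n=t_n,\ I=i]\ \text{ is determined by } U \text{ and } (Y_{lj}:l\le n,\ j\le t_l).\tag{1}$$

Our benchmark is

$$\pi_n(\epsilon)=\sup\mathbb P\{D_n\le\epsilon\},$$

where the supremum is over all algorithms. The competitor may thus be tailored to $F$, $G$, $q$, $n$ and $\epsilon$. We call it *informed*.

## §3. Rates in noisy search: a brief survey

Recent work on convergence and rates for blind search with noisy measurements includes Zhou and Jiang (2026) and Zhou and Spall (2026). The same model is studied under the name of pure exploration with infinitely many arms.

For bounded or sub-Gaussian observations and $F(\epsilon)$ of order $\epsilon^\beta$, Carpentier and Valko (2015) obtained the minimax rate $n^{-1/\max(2,\beta)}$ up to logarithmic factors. The transition at $\beta=2$ is theirs. They conjectured that a logarithmic loss is unavoidable in their model when $\beta>2$. Under additive noise, we will see that there is none. Bounds for general $F$ are given by Li et al (2018), Aziz et al (2018) and Pilliat (2025). Gong and Sellke (2023) found sharp asymptotics for the logarithm of the failure probability, for a fixed target and Bernoulli observations. These papers do not compare an algorithm with a competitor that knows an arbitrary noise density.

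For estimating a location parameter, such a comparison is classical. Beran (1974) and Stone (1975) showed that a symmetric density with finite Fisher information need not be known. Ritov and Bickel (1990) showed that fine structure can make semiparametric information bounds unattainable, and Compton and Valiant (2025) found finite-sample limits to adaptive location estimation. Our negative result also hides fine structure in a density.

Three further ideas are borrowed. Search among two known types of population reduces to a stopping problem for one population (Lai et al, 2011; Chandrasekaran and Karp, 2014), and our stopping rules are relatives of tests of power one (Farrell, 1964; Robbins and Siegmund, 1974). Next, $H(F)$ is an analog of the gap entropy of Chen and Li (2016), and the proof of Theorem 4 follows the allocation heuristic behind it. For finitely many Gaussian arms, see Chen, Li and Qiao (2017), Aronow, Kallus and Lopatto (2026), and Yao, Zhao and Zhou (2026). Finally, our playoff is a variant of median elimination (Even-Dar, Mannor and Mansour, 2006).

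## §4. The main result

Let $\mathcal D$ be the complete metric space of all probability densities on $\mathbb R$ with the $L_1$ distance.

THEOREM 1. *Fix a search problem with $F(0)=0$.*

A. *If $H(F)<\infty$, there is an anytime algorithm, depending on $F$ only, such that for every noise density and every $\delta>0$,*

$$\limsup_{n\to\infty}\ \sup_{\epsilon>0}\Big(\pi_n(\epsilon)-\mathbb P\{D_n\le(1+\delta)\epsilon\}\Big)\le0 .$$

B. *If $H(F)=\infty$, take any algorithm that does not depend on the noise distribution. It may depend on $F$, $q$ and the horizon. For every noise density outside a meager subset of $\mathcal D$, there are $\epsilon_j\to0$ and integers $n_j$ such that*

$$\pi_{n_j}(\epsilon_j)\to1,\qquad \max_{N\le jn_j}\mathbb P\{D_N\le j\epsilon_j\}\to0 .$$

EXAMPLE. Let $Q$ on $\mathbb R^d$ be twice continuously differentiable near its minimizer, with positive definite Hessian there, and bounded away from $q$ outside each neighborhood of that point. Let $\mu$ have a density that is continuous and positive at the minimizer. Then $F(\epsilon)\sim C\epsilon^{d/2}$, so part A applies when $d\ge5$ and part B when $d\le4$. □

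Part A is proved in §§5–8, and part B in §§9–10.

## §5. Screening rules and the efficiency

Let $P_\theta$ be the law of $(\theta+\eta_1,\theta+\eta_2,\dots)$, where the $\eta_j$ are i.i.d. with law $G$, and put $P_F=\int P_\theta\,F(d\theta)$. Write $E_\theta$ and $E_F$ for the expectations. A *screening rule* $\varphi$ is a sequence of Borel functions

$$1=\varphi_0\ge\varphi_1(y_1)\ge\varphi_2(y_1,y_2)\ge\cdots\ge0 .$$

To apply it, draw $V$ uniformly from $(0,1)$, observe a point repeatedly, and drop it at time $T=\inf\{j:\varphi_j<V\}$. For $m\ge1$, put

$$a_m(\varphi)=E_0\varphi_m,\qquad c_m(\varphi)=\sum_{j=0}^{m-1}E_F\varphi_j .$$

Then $a_m$ decreases to $a(\varphi)=P_0\{T=\infty\}$, the chance that a perfect point is never dropped. Also, $c_m\ge1$ increases to $c(\varphi)=E_FT$, the mean effort spent on a random point. Define

$$\rho=\rho(F,G)=\sup_\varphi\frac{a(\varphi)}{c(\varphi)},\qquad \rho_m=\sup_\varphi\frac{a_m(\varphi)}{c_m(\varphi)} .$$

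We call $\rho\in[0,1]$ the *efficiency*. It is unchanged when $G$ is translated.

EXAMPLES. Without noise, $\rho=1$. The same holds if $G$ is discrete and $F$ is continuous: keep a point exactly when $y_1$ is an atom of $G$.

Next let $-\eta$ be standard exponential, a noise that is not stable in the sense of Devroye and Krzyżak (2002). On $\{y_1,\dots,y_j\le0\}$, the likelihood ratio of $P_\theta$ to $P_0$ is $e^{-j\theta}$. Hence $E_F\varphi_j\ge a(\varphi)\,\mathbb Ee^{-j\Delta}$, with equality for the rule that drops a point at its first positive observation. Therefore $1/\rho=\mathbb E\{1/(1-e^{-\Delta})\}$. □

LEMMA 1. *As $m\to\infty$, $\rho_m\downarrow\rho$.*

PROOF. Clearly $\rho_m$ decreases to some $\rho_\infty\ge\rho$, and we may assume $\rho_\infty>0$. Choose rules $\varphi^{(m)}$ with $a_m(\varphi^{(m)})/c_m(\varphi^{(m)})\to\rho_\infty$. The denominators are bounded. Along a subsequence, the numerators tend to some $a^*$, the denominators tend to some $c^*$, and for every $j$, $\varphi^{(m)}_j$ converges weakly in $L_2(P_0+P_F)$.

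Weak limits preserve almost sure inequalities and dependence on the first $j$ coordinates. After changes on null sets, the limits therefore form a rule $\varphi$. For each $j$ we have $a_j(\varphi)\ge a^*$ and $c_j(\varphi)\le c^*$. Thus $\rho\ge a^*/c^*=\rho_\infty$. □

## §6. A bound for informed algorithms

THEOREM 2. *If $G$ has a density, there is a function $r(\epsilon)\ge0$, depending only on $F$ and $G$ and tending to $0$ as $\epsilon\downarrow0$, such that for all small $\epsilon$ and all $n$,*

$$1-\pi_n(\epsilon)\ge\exp\big(-(\rho+r(\epsilon))\,nF(\epsilon)\big)-\sqrt{F(\epsilon)} .$$

PROOF. We may take $q=0$. Fix an algorithm and an integer $m\ge1$, and put $p=F(\epsilon)<1$. Call a row $(\Delta,Y_1,Y_2,\dots)$ *good* if $\Delta\le\epsilon$. Fix Borel versions of $R_j=\mathbb P\{\Delta\le\epsilon\mid Y_1,\dots,Y_j\}$, and let

$$\tau=\min\big(m,\ \inf\{j:R_j>\sqrt p\}\big)\ge1 .$$

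Since $R_j$ is a martingale with mean $p$, we have $\mathbb P\{\tau<m\}\le\sqrt p$.

Call row $i$ *flagged* if $T_i\ge\tau_i$, and let $B$ be the event that no good row is flagged. By (1) and the independence of the rows, the reported row is good and unflagged with probability at most $\sqrt p$. Thus

$$\mathbb P\{D_n>\epsilon\}\ge\mathbb P\{B\}-\sqrt p .\tag{2}$$

We bound $\mathbb P\{B\}$ by a change of measure. For one row, define

$$W_j=1_{[\Delta\le\epsilon,\ \tau\le j]},\qquad h_j=\mathbb P\{\Delta\le\epsilon,\ \tau=j+1\mid Y_1,\dots,Y_j\},\qquad Z_j=\frac{1-W_j}{\prod_{l=0}^{j-1}(1-h_l)} .$$

On $[\tau\le j]$ we have $h_j=0$ and $Z_{j+1}=Z_j$. On $[\tau>j]$ we have $W_j=0$, $h_j\le\sqrt p$, and $h_j$ is the conditional mean of $W_{j+1}$. So $Z_j$ is a martingale of mean one for the filtration $\sigma(Y_1,\dots,Y_j,W_j)$. It is constant for $j\ge m$, and bounded by $1+\kappa$, where $\kappa=(1-\sqrt p)^{-m}-1$.

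Under $\widetilde{\mathbb P}$, let the first $n$ rows be independent, each with density $Z_m$ relative to its original law, and leave $U$ unchanged. Split according to the values $t_i$ of the $T_i$. By (1) and independence, the factor $Z_m$ of row $i$ may be replaced by $Z_{t_i}$. This gives

$$\mathbb P\{B\}=\widetilde{\mathbb E}\prod_i\prod_{l<T_i}(1-h_{il})\ \ge\ \exp\Big(-(1+\kappa)\sum_i\widetilde{\mathbb E}\sum_{l<T_i}h_{il}\Big).\tag{3}$$

Here we used Jensen's inequality, and $\log(1-h)\ge-(1+\kappa)h$ for $0\le h\le\sqrt p$.

Fix $U$ and all rows except row $i$. By (1), $T=T_i$ is a stopping time for the observations in that row. Either $T\equiv0$ and the row contributes nothing, or $T\ge1$ always. In the latter case,

$$\widetilde{\mathbb E}\sum_{l<T}h_l\le(1+\kappa)\,\mathbb P\{\Delta\le\epsilon,\ \tau\le T\}\le(1+\kappa)\,p\,\big(P_0\{\tau\le T\}+\zeta\big).$$

Here $\zeta$ is the supremum over $0\le\theta\le\epsilon$ of the total variation distance between $P_\theta$ and $P_0$ on the first $m$ coordinates. Since $G$ has a density, $\zeta\to0$ as $\epsilon\downarrow0$.

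The functions $\varphi_j=1-1_{[T\le j,\ T<\tau]}$ form a screening rule with $a_m(\varphi)=P_0\{\tau\le T\}$ and

$$c_m(\varphi)\le\mathbb E\min(T,m)+m\mathbb P\{\tau<m\}\le\widetilde{\mathbb E}T+m\kappa+m\sqrt p .$$

The last step uses $\mathbb E(1-Z_m)_+=\mathbb E(Z_m-1)_+\le\kappa$. Since $a_m\le\rho_mc_m$ and $\widetilde{\mathbb E}T\ge1$, we obtain

$$\widetilde{\mathbb E}\sum_{l<T}h_l\le(1+\kappa)\,p\,(\rho_m+m\kappa+m\sqrt p+\zeta)\,\widetilde{\mathbb E}T .$$

Remove the conditioning, sum over $i$, and use (3):

$$\mathbb P\{B\}\ge\exp\big(-np(1+\kappa)^2(\rho_m+m\kappa+m\sqrt p+\zeta)\big).$$

For fixed $m$, the coefficient of $np$ tends to $\rho_m$ as $\epsilon\downarrow0$. Define $\rho+r(\epsilon)$ as its infimum over $m$. Lemma 1 and (2) finish the proof. □

## §7. A countable supply of rules

Fix positive functions $F_-$ and $F_+$ on $(0,1]$ with $H(F_+)<\infty$. Let $\mathcal F$ be the class of all $F$ with $F_-=O(F)$ and $F=O(F_+)$ as $\epsilon\downarrow0$.

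We first need an estimate of location that works for every $G$. Let $M(y_1,\dots,y_\lambda)$ be the root $x$ of $\sum_j\tanh(y_j-x)=0$. It is monotone and translation equivariant, hence 1-Lipschitz for the maximum norm. Moving a constant from the noise to $Q$ changes neither the observations nor $F$ nor $\rho$. In §§7–8 we may therefore assume $\mathbb E\tanh\eta=0$.

The function $u\mapsto\mathbb E\tanh(\eta+u)$ has a continuous positive derivative, and $M\ge u$ exactly when $\sum_j\tanh(y_j-u)\ge0$. Hoeffding's inequality, applied to both tails, gives a constant $b=b(G)>0$ such that

$$\mathbb P\{|M(\eta_1,\dots,\eta_\lambda)|\ge u\}\le2e^{-b\lambda u^2},\qquad0<u\le1 .\tag{4}$$

The function $\psi(x)=x\log(2+1/x)$, with $\psi(0)=0$, is increasing and concave, hence subadditive. Also, $\psi(x)\ge x\log2$ and $\psi(2^{-i}x)\le(1+i)2^{-i}\psi(x)$. Consequently,

$$\sum_k\psi(x_k)<\infty\quad\Longrightarrow\quad\sum_k\psi\Big(\sum_j2^{-|j-k|}x_j\Big)<\infty .\tag{5}$$

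LEMMA 2. *There are numbers $v_k\in(0,1/2]$ and positive integers $\lambda_k$, $k\ge0$, depending only on $F_+$, with the following properties. Put $p_k=4^{-k}v_k$.*

A. *$2\le p_{k-1}/p_k\le8$, $\ \sum v_k<\infty$, and $\Gamma_K=\sum_{k\ge K}p_{k-1}\lambda_k<\infty$ for $K\ge1$.*

B. *$F(2^{2-k})=o(p_k)$ for every $F\in\mathcal F$.*

C. *For every $G$ and $\delta\in(0,1]$, $\ \mathbb P\{|M(\eta_1,\dots,\eta_{\lambda_k})|\ge\delta2^{-k}\}\le v_k$ for all large $k$.*

PROOF. Let $w_k=4^kF_+(2^{-k})$. The terms of a convergent positive series can be multiplied by factors tending to infinity without destroying convergence. Choose $1\le A_k\to\infty$ with $\sum\psi(A_kw_k)\le\sum A_k\psi(w_k)<\infty$. Let $v_k$ be a constant multiple of $\sum_j2^{-|j-k|}A_jw_j$, scaled so that all $v_k\le1/2$. Consecutive $v_k$ differ by a factor of at most two, $w_k=o(v_k)$, and $\sum\psi(v_k)<\infty$ by (5).

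Choose positive $A_k'\to\infty$ with $\sum A_k'\psi(v_k)<\infty$, and put $\lambda_k=\lceil A_k'4^k\log(1/v_k)\rceil$. Parts A and B follow. By (4), the probability in C is at most $2v_k^{\,b\delta^2A_k'}$, which is eventually at most $v_k$. □

LEMMA 3. *There are screening rules $\varphi^1,\varphi^2,\dots$, depending only on $F_+$ and with Lipschitz components, such that for every $F\in\mathcal F$ and every $G$ with $\mathbb E\tanh\eta=0$,*

$$\sup_s\frac{a(\varphi^s)}{c(\varphi^s)}=\rho>0 .$$

PROOF. Let $\mathcal C_j$ be a countable family of Lipschitz functions from $\mathbb R^j$ to $[0,1]$ that uniformly approximates every compactly supported continuous function with values in $[0,1]$. It then approximates every Borel function with values in $[0,1]$ in $L_1$ of any finite Borel measure.

A *head* of length $m\ge0$ consists of $\varphi_0=1$ and $\varphi_j=\min(f_1,\dots,f_j)$ for $1\le j\le m$, where $f_i\in\mathcal C_i$. For any rule $\varphi'$, we have $|\varphi_j-\varphi_j'|\le\sum_{i\le j}|f_i-\varphi_i'|$. Approximating in $L_1(P_0+P_F)$, we see that the supremum of $a_m/c_m$ over heads of length $m\ge1$ is $\rho_m$.

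Extend a head by a *tail* of index $K\ge1$, as follows. Take further batches of $\lambda_K,\lambda_{K+1},\dots$ observations. Leave $\varphi$ unchanged inside a batch. At the end of batch $k$, multiply it by $\min(1,(2-2^kM)_+)$, where $M$ is computed from that batch alone. This produces countably many rules with Lipschitz components.

Fix $F$ and $G$. Take $K$ so large that for all $k\ge K$, Lemma 2C holds with $\delta=1$, $v_k\le1/16$, and $F(2^{2-k})\le p_k/2$. Then

$$a(\varphi)\ge E_0\varphi_m\Big(1-\sum_{k\ge K}v_k\Big).$$

Let $z_k$ be the $P_F$-mean of $\varphi$ at the end of batch $k$, with $z_{K-1}=E_F\varphi_m$. A point with $\Delta>2^{2-k}$ passes batch $k$ with probability at most $v_k$. Thus

$$z_k\le p_k/2+z_{k-1}/16 .$$

By induction, $z_k\le Ap_k$ for $k\ge K-1$, where $A=\max(1,z_{K-1}/p_{K-1})$. So the tail contributes at most $A\Gamma_K$ to $c(\varphi)$. Taking $m=0$ and $K$ large shows that $\rho>0$.

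Now let $\delta\in(0,1/2)$. Enlarge $K$ until $\sum_{k\ge K}v_k\le\delta$ and $\Gamma_K\le\delta$. Take $m\ge2/(\rho p_{K-1})$ and a head with $a_m/c_m\ge(1-\delta)\rho$. Then $z_{K-1}\le c_m/m\le2/(m\rho)\le p_{K-1}$, so $A=1$. The full rule has $a/c\ge(1-\delta)^2\rho/(1+\delta)$. □

## §8. An algorithm for all noise distributions

THEOREM 3. *There is an anytime algorithm, depending only on $F_-$ and $F_+$, such that for every search problem with $F\in\mathcal F$, every noise distribution $G$ and every $\delta>0$,*

$$\limsup_{n\to\infty}\ \sup_{\epsilon>0}\Big(\mathbb P\{D_n>(1+\delta)\epsilon\}-e^{-\rho nF(\epsilon)}\Big)\le0 .$$

No density is required here. The algorithm spends almost all its effort screening new points. It pauses occasionally to choose a better rule, or to hold a playoff among the points that were retained.

*Calibration at grade $m\ge2$.* Let $\Lambda_m\ge1$ be nondecreasing in $m$ and a common Lipschitz constant, for the maximum norm, of all $\varphi^s_j$ with $s,j\le m$. Put $u_m=1/(m^2\Lambda_m)$.

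(i) Draw $J=\lceil m/F_-(u_m)\rceil$ new points. Observe each $\lceil mu_m^{-2}\log(2J)\rceil$ times and compute $M$. Let $\hat q$ be the smallest estimate, attained at a point $z$.

(ii) Take $m^5$ strings of $m$ new observations at $z$, and one string of $m$ observations at each of $m^5$ new points. Subtract $\hat q$ from all these observations.

(iii) For $s\le m$, estimate $a_m(\varphi^s)$ by averaging $\varphi^s_m$ over the first group of strings. Estimate $c_m(\varphi^s)$ by averaging $\sum_{j<m}\varphi^s_j$ over the second group. Select the rule with the largest estimated ratio.

This uses a deterministic number $\ell_m\ge\max(m,J)$ of observations.

*Screening at grade $m$.* Apply the selected rule to the observations at a new point, after subtracting $\hat q$. Stop after $m$ observations at the latest. A point that has not been dropped is *retained*.

LEMMA 4. *Fix $F\in\mathcal F$ and $G$. There are numbers $\rho_m'\to\rho$ and events $\mathcal E_m$, determined by the calibration, with $\mathbb P\{\mathcal E_m\}\to1$ and the following property. Given a calibration in $\mathcal E_m$, if screening a new point takes $T$ observations, then*

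$$\mathbb P\{\Delta\le\epsilon,\ \text{the point is retained}\}\ge\rho_m'F(\epsilon)\,\mathbb ET\qquad\text{for all }\epsilon\le u_m .$$

PROOF. In (i), some point has $\Delta\le u_m$ except with probability $e^{-JF(u_m)}\to0$. By (4), all estimates are within $u_m$ of the truth except with probability $(2J)^{1-bm}\to0$. When both hold, $|\hat q-q|\le2u_m$ and $|Q(z)-\hat q|\le u_m$.

By Hoeffding's inequality, the averages of the individual functions $\varphi_j^s$ in (iii) are all within $m^{-2}$ of their conditional means, except with probability $2m^2e^{-2m}$. Let $\mathcal E_m$ be the event that none of these three exceptions occurs.

On $\mathcal E_m$, the estimates of $a_m$ and $c_m$ have errors at most $2/m^2$ and $3/m$. Each estimated ratio has error at most $5/m$, since the denominators are at least one. The selected rule therefore satisfies

$$\frac{a_m}{c_m}\ge\max_{s\le m}\frac{a(\varphi^s)}{c(\varphi^s)}-\frac{10}m .$$

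By the Lipschitz bound again, $\mathbb ET\le c_m+2/m$, and the probability in the lemma is at least $F(\epsilon)(a_m-3/m^2)$. We may take $\rho_m'=\max_{s\le m}a(\varphi^s)/c(\varphi^s)-15/m$, which tends to $\rho$ by Lemma 3. □

*The playoff with parameters $(t,K)$.* Start with a pool of at most $tp_{K-1}$ points. For $k=K,K+1,\dots$, as long as $tp_{k-1}>1$, take $\lambda_k$ new observations at each remaining point. Keep the $N_k=\lceil tp_k\rceil$ points with the smallest new estimates $M$, or all points if there are fewer. Unless the pool was empty, one winner remains. At most $2\Gamma_Kt$ observations are used.

LEMMA 5. *Fix $F\in\mathcal F$, $G$ and $\delta\in(0,1/2]$. Let the pool be chosen, before the playoff, from $t$ independent points with law $\mu$. Let $\Delta^*$ be its smallest $\Delta$-value. The probability that the pool is nonempty and the winner has $\Delta>(1+4\delta)\Delta^*$ tends to zero as $K\to\infty$, uniformly in $t$ and in the choice of the pool.*

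PROOF. Let $C_k$ count those of the $t$ points that have $\Delta\le2^{1-k}$. Then $C_k/(tF(2^{1-k}))$ is a martingale in $k$ with mean one. The maximal inequality, which here is the bound of Daniels (1945), gives

$$\mathbb P\{C_k\ge tp_k/2\text{ for some }k\ge K\}\le\sup_{k\ge K}\frac{2F(2^{1-k})}{p_k}\to0 .$$

Call an estimate in round $k$ *inaccurate* if its error is at least $\delta2^{-k}$. Let $x$ be a best point entering that round. For large $k$, Lemma 2C and Markov's inequality show that, except with probability $v_k+2v_kN_{k-1}/N_k\le17v_k$, the estimate at $x$ is accurate and fewer than $N_k/2$ estimates are inaccurate. As $\sum v_k<\infty$, we may assume that this holds in all rounds, and that $C_k<tp_k/2$ for all $k\ge K$.

Suppose that $x$ is eliminated in round $k$. Then more than $N_k/2$ of the points kept have $\Delta<\Delta(x)+2\delta2^{-k}$. If $\Delta(x)\le2^{-k}$, this contradicts the bound on $C_k$. Thus the best value remains $\Delta^*$ while $2^{-k}\ge\Delta^*$. Afterwards it increases in total by at most $\sum_{k:\,2^{-k}<\Delta^*}2\delta2^{-k}\le4\delta\Delta^*$. □

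PROOF OF THEOREM 3. We first give the timetable. Put $m_0=\lceil3/p_0\rceil$, $S_{m_0}=0$, and $S_m=m(S_{m-1}+\ell_m)$ for $m>m_0$. Screen new points one after another, with a *clock* that counts screening observations only. The grade is $m$ while the clock lies in $[S_m,S_{m+1})$. When it reaches $S_m$, pause and calibrate at grade $m$. Each point is screened at the grade in force when it is drawn.

At clock time $t$ in grade $m>m_0$, at most $S_{m-1}+t/(m-1)\le3t/m$ points have been retained. The bound $3t/m$ also holds in grade $m_0$. Let $K(m)$ be the largest $K\ge1$ with $p_{K-1}\ge3/m$. Then $K(m)\to\infty$. Put $t_1=1$ and

$$t_{l+1}=\Big\lceil\big(1+\sqrt{\Gamma_{K(m)}}\,\big)t_l\Big\rceil,$$

where $m$ is the grade at $t_l$. At clock time $t_l$, pause for a playoff with parameters $(t_l,K(m))$ among all points retained so far. Pad it to exactly $\lfloor2\Gamma_{K(m)}t_l\rfloor$ observations. Always report the winner of the last completed playoff, or $X_1$ if there is none.

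We have $t_{l+1}/t_l\to1$, and playoff $l$ costs $o(t_{l+1}-t_l)$. The calibrations through grade $m$ cost at most $\ell_{m_0}+S_m/m$. Hence, after $n$ observations in all, the last completed playoff was held at a deterministic clock time $t\sim n$. Let $m$ be its grade, and let $\Delta^*$ be the best value in its pool, with $\Delta^*=\infty$ for an empty pool. By Lemma 5, it suffices to bound $\mathbb P\{\Delta^*>\epsilon\}$.

Fix $0<\rho'<\rho$. Condition on the calibrations, and assume $\mathcal E_{m-1}\cap\mathcal E_m$. Let $\epsilon\le u_m$ and $\gamma=\rho'F(\epsilon)$. Since $F(u)=O(u^2)$, we have $\gamma m\to0$ uniformly in such $\epsilon$. For a point screened at grade $m-1$ or $m$, let $\xi$ indicate that it has $\Delta\le\epsilon$ and is retained. By Lemma 4, for large $m$,

$$\mathbb E\{(1-\xi)e^{\gamma T}\}\le1+\gamma e^{\gamma m}\,\mathbb ET-\mathbb E\xi\le1 .$$

Successive products of the factors $(1-\xi)e^{\gamma T}$ thus form a supermartingale. Take the product over the points drawn at clock times in $[S_{m-1},t-m]$. Their screening ends by time $t$, and together they use at least $t-S_{m-1}-2m\ge(1-3/m)t$ observations. Optional stopping gives, after removal of the conditioning,

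$$\mathbb P\{\Delta^*>\epsilon\}\le\exp\big(-\rho'(1-3/m)\,tF(\epsilon)\big)+o(1),$$

uniformly in $\epsilon\le u_m$. Also, $tF(u_m)\ge m^2F(u_m)/F_-(u_m)\to\infty$, so the left side tends to zero uniformly in $\epsilon\ge u_m$. Finally,

$$e^{-\alpha x}-e^{-\alpha'x}\le(\alpha'-\alpha)/\alpha\qquad(x\ge0,\ 0<\alpha\le\alpha').\tag{6}$$

Use $t\sim n$ and let $\rho'\uparrow\rho$. □

PROOF OF THEOREM 1A. Apply Theorem 3 with $F_-=F_+=F$. By Lemma 3, $\rho>0$. By Theorem 2 and (6), for small $\epsilon$,

$$\pi_n(\epsilon)\le1-e^{-\rho nF(\epsilon)}+r(\epsilon)/\rho+\sqrt{F(\epsilon)} .$$

The last two terms are uniformly small for $\epsilon\le\epsilon_0$ if $\epsilon_0$ is small. For $\epsilon\ge\epsilon_0$, $e^{-\rho nF(\epsilon)}$ tends to zero uniformly. The claim follows. □

Now take $F_-(\epsilon)=e^{-1/\epsilon}$, and $F_+(\epsilon)=\epsilon^2/\log^2(1/\epsilon)$ near zero. Theorems 2 and 3 immediately give the noisy form of the exponential law.

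COROLLARY. *There is a single anytime algorithm such that, whenever $F(\epsilon)\sim C\epsilon^\beta$ with $C>0$ and $\beta>2$, and the noise has a density,*

$$\mathbb P\{nF(D_n)>x\}\to e^{-\rho x},\qquad x>0 .$$

*For every informed algorithm, the lower limit of this probability is at least $e^{-\rho x}$.*

Without noise, $\rho=1$. On these problems the same algorithm then loses nothing, asymptotically, to pure random search.

## §9. Normal noise

THEOREM 4. *If $G$ is normal with variance $\sigma^2>0$, then $\rho>0$ if and only if $H(F)<\infty$.*

PROOF. Sufficiency is part of Lemma 3. Conversely, suppose that a rule has $P_0\{T=\infty\}=a>0$ and $E_FT<\infty$. Put $x_k=4^k(F(2^{-k})-F(2^{-k-1}))$. For each $k$ with $x_k>0$, choose $\theta_k\in(2^{-k-1},2^{-k}]$ at which $E_\theta T$ does not exceed its $F$-average over that interval. With $L_k=4^{-k}E_{\theta_k}T$, we have $\sum x_kL_k<\infty$. Sums involving $L_k$ run over these $k$ only.

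Put $b=\sigma^2a^2$. By Pinsker's inequality, $P_{\theta_k}$ and $P_0$ are within $a/2$ in total variation on the first $\lfloor b4^k\rfloor$ observations. So $P_{\theta_k}\{T>b4^k\}\ge a/2$. In particular, $L_k\ge ab/2$, and hence $\sum x_k<\infty$. By Markov's inequality, the event

$$B_k=\big[\,b4^k<T\le4^{k+1}L_k/a\,\big]$$

has $P_{\theta_k}\{B_k\}\ge a/4$. On the observations that determine $B_k$, the Kullback–Leibler divergence of $P_{\theta_k}$ from $P_0$ is at most $2L_k/(a\sigma^2)$. The data processing inequality gives

$$\frac a4\log\frac1{P_0\{B_k\}}\le\frac{2L_k}{a\sigma^2}+\log2 .$$

Thus $P_0\{B_k\}\ge e^{-CL_k}$, with $C$ independent of $k$. It follows that

$$\sum_k\frac a{4L_k}e^{-CL_k}\le E_0\sum_k\frac{4^k}T1_{[b4^k<T<\infty]}\le\frac4{3b} .$$

The numbers $y_k=e^{-(C+1)L_k}$ are therefore summable. Since $\log z\le z$,

$$\psi(x_k)=x_k\log\big((2+1/x_k)y_k\big)+(C+1)x_kL_k\le2x_k+y_k+(C+1)x_kL_k .$$

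So $\sum\psi(x_k)<\infty$. As $F(0)=0$, we have $4^kF(2^{-k})=\sum_{i\ge0}4^{-i}x_{k+i}$, and (5) shows that $H(F)<\infty$. □

For a quantitative version of Theorem 1B, we also need the following bound.

LEMMA 6. *Under normal noise with variance $\sigma^2$, for $0<\epsilon\le\epsilon'$,*

$$\pi_N(\epsilon)\le\frac{F(\epsilon)}{F(\epsilon')}\Big(2+\frac{N\epsilon'^2}{\sigma^2}\Big).$$

PROOF. Fix an algorithm. Let $s_i(\theta)$ be the probability that $I=i$, and $t_i(\theta)$ the mean of $T_i$, when $\Delta_i$ is set to $\theta$. By the chain rule, the divergence of the law of the run under $\theta'$ from that under $\theta$ is at most $t_i(\theta')(\theta-\theta')^2/(2\sigma^2)$. It dominates the squared Hellinger distance, and hence $(\sqrt{s_i(\theta)}-\sqrt{s_i(\theta')})^2$. For $\theta,\theta'\in[0,\epsilon']$, this yields

$$s_i(\theta)\le2s_i(\theta')+t_i(\theta')\epsilon'^2/\sigma^2 .$$

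Integrate with respect to $F$ over $\theta\le\epsilon$ and $\theta'\le\epsilon'$, and sum over $i$. □

## §10. Noise with hidden structure

We now add many narrow spikes to a density. A searcher who knows their positions can read off $Q(x)$ almost exactly from two observations that hit different spikes. A given algorithm that does not know them is hardly affected.

LEMMA 7. *For $\alpha\in(0,1)$ and $j\ge2$ there is a constant $C(\alpha,j)$ with the following property. Fix a bounded density $g$, a number $\epsilon>0$, and finitely many events, each concerning a finite run of a fixed algorithm. There is a density $g'$ with $\int|g'-g|\le2\alpha$ such that:*

A. *The probabilities of each event under the noise densities $g$ and $g'$ differ by less than $1/(2j)$.*

B. *Under $g'$, $\ \pi_n(\epsilon)>1-1/j$ for some $n\le C(\alpha,j)/F(\epsilon)$.*

PROOF. Draw $\xi_1,\dots,\xi_R$ independently from $g$, put $\omega=R^{-5}$, and let

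$$g'=(1-\alpha)g+\frac\alpha{R\omega}\sum_{i=1}^R1_{[\xi_i,\,\xi_i+\omega]} .$$

We show that $g'$ has both properties with probability tending to one as $R\to\infty$.

A run of length $N$ uses $N$ noise variables. The probability that two of them come from the same spike is at most $N^2/R$. Averaged over the $\xi_i$, their joint law is therefore within $N^2/R$, in total variation, of that of an i.i.d. sample from $(1-\alpha)g+\alpha g_\omega$. Here $g_\omega$ is the convolution of $g$ with the uniform density on $[0,\omega]$, and $g_\omega\to g$ in $L_1$.

Thus $\mathbb E\,\mathbb P_{g'}\{B\}\to\mathbb P_g\{B\}$ for each given event $B$. The same argument, applied to two runs that are independent given the $\xi_i$, shows that $\mathbb E(\mathbb P_{g'}\{B\})^2\to(\mathbb P_g\{B\})^2$. Hence $\mathbb P_{g'}\{B\}\to\mathbb P_g\{B\}$ in probability. This gives A.

For B, note that since $g$ is bounded, with probability $1-O(R^4\omega)$ the differences $\xi_i-\xi_{i'}$, $i\ne i'$, are more than $2\omega$ from each other and from zero. Fix such a configuration. Choose $\lambda$ so that a binomial $(\lambda,\alpha)$ variable is at least two with probability at least $1-1/(4j)$. The informed algorithm observes $J=\lceil\log(4j)/F(\epsilon)\rceil$ points $\lambda$ times each. Its cost is at most $C(\alpha,j)/F(\epsilon)$, where $C(\alpha,j)=\lambda(1+\log(4j))$.

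Whenever two observations $Y,Y'$ at a point $x$ satisfy

$$|Y-Y'-(\xi_i-\xi_{i'})|\le\omega\qquad\text{for some }i\ne i',$$

give $x$ the *reading* $Y-\xi_i$. Report a point with the smallest reading, or $X_1$ if there is no reading.

A pair in which at least one noise variable comes from the component $g$ yields a reading with probability at most $2\omega R^2\sup g$. With probability tending to one, no such pair does. Two variables from the same spike yield no reading. Two from different spikes always yield a reading, and every such reading lies in $[Q(x),Q(x)+\omega]$.

With probability at least $1-1/(2j)-1/R$, some point with $\Delta\le\epsilon$ receives noise from two different spikes. The reported point then has $\Delta\le\epsilon+\omega$, outside the exceptional event above. Finally, $J(F(\epsilon+\omega)-F(\epsilon))\to0$ by right continuity. The success probability is thus at least $1-1/(2j)-o(1)$, uniformly over the configurations considered. □

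PROOF OF THEOREM 1B. For $j\ge2$, let $\mathcal U_j$ be the set of noise densities for which there exist $\epsilon<1/j$ and $n$ with

$$\pi_n(\epsilon)>1-1/j,\qquad\max_{N\le jn}\mathbb P\{D_N\le j\epsilon\}<1/j .$$

A probability involving $N$ observations is an $N$-Lipschitz function of the density, whatever the algorithm. So $\mathcal U_j$ is open. By Baire's theorem, it remains to show that it is dense.

Take $g_0\in\mathcal D$ and $\alpha\in(0,1)$. Convolve $g_0$ with a narrow normal density to get a bounded density $g$ with $\int|g-g_0|\le\alpha$. An algorithm facing that normal noise can simulate noise $g$ by adding independent variables from $g_0$. So upper bounds on $\pi_N$ for the normal noise also hold for $g$. By Theorems 2 and 4, under $g$ and for small $\epsilon$,

$$\pi_N(j\epsilon)\le r(j\epsilon)\,NF(j\epsilon)+\sqrt{F(j\epsilon)} .\tag{7}$$

There are arbitrarily small $\epsilon$ with $F(j\epsilon)\le j^3F(\epsilon)$. Otherwise, iteration would give $F(\epsilon)=O(\epsilon^3)$, and $H(F)$ would be finite. For such $\epsilon$ and all $N\le jC(\alpha,j)/F(\epsilon)$, we have $NF(j\epsilon)\le j^4C(\alpha,j)$. We can therefore fix $\epsilon<1/j$ so that (7) is below $1/(2j)$ for all these $N$.

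Apply Lemma 7 to the corresponding events $[D_N\le j\epsilon]$. The resulting density belongs to $\mathcal U_j$ and is within $3\alpha$ of $g_0$. □

Below the critical exponent, the loss is polynomial.

THEOREM 5. *Let $F(\epsilon)/\epsilon^\beta$ be bounded away from zero and infinity as $\epsilon\downarrow0$, where $0<\beta<2$. Take any algorithm that does not depend on the noise distribution. For every noise density outside a meager set, there are $\epsilon_j\to0$ and $n_j\le\epsilon_j^{-\beta}\log(1/\epsilon_j)$ such that*

$$\pi_{n_j}(\epsilon_j)\to1,\qquad\max_{N\le\epsilon_j^{-2}/\log(1/\epsilon_j)}\mathbb P\{D_N\le\epsilon_j\}\to0 .$$

PROOF. Define open sets $\mathcal U_j$ as before, now with these ranges of $n$ and $N$ and with the events $[D_N\le\epsilon]$. In the proof of density, replace (7) by Lemma 6 with $\epsilon'=\epsilon\sqrt{\log(1/\epsilon)}$. It gives $\pi_N(\epsilon)=O((\log(1/\epsilon))^{-\beta/2})$ throughout the range of $N$. For small $\epsilon$, also $C(\alpha,j)/F(\epsilon)\le\epsilon^{-\beta}\log(1/\epsilon)$. Lemma 7 then applies as before. □

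## §11. What remains

The densities built in §10 are very irregular, and the loss is established only along a sequence of accuracies. We do not know whether, for every $F$ of infinite entropy, ignorance becomes free again among densities with finite Fisher information. Theorem 3 allows every noise distribution, but our matching bound, Theorem 2, assumes a density. Finally, the algorithm of §8 is an asymptotic construction whose storage grows without bound. It would be interesting to attain $\rho$ by a simple rule that keeps only a few points.

## §12. References

P. M. Aronow, N. Kallus, and P. Lopatto, "A positive resolution of the gap-entropy conjecture," arXiv:2609.10529, 2026.

M. Aziz, J. Anderton, E. Kaufmann, and J. Aslam, "Pure exploration in infinitely-armed bandit models with fixed-confidence," in: *Algorithmic Learning Theory*, 2018.

R. Beran, "Asymptotically efficient adaptive rank estimates in location models," *Annals of Statistics*, vol. 2, pp. 63–74, 1974.

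A. Carpentier and M. Valko, "Simple regret for infinitely many armed bandits," in: *International Conference on Machine Learning*, 2015.

K. Chandrasekaran and R. Karp, "Finding a most biased coin with fewest flips," in: *Conference on Learning Theory*, 2014.

L. Chen and J. Li, "Open problem: best arm identification: almost instance-wise optimality and the gap entropy conjecture," in: *Conference on Learning Theory*, 2016.

L. Chen, J. Li, and M. Qiao, "Towards instance optimal bounds for best arm identification," in: *Conference on Learning Theory*, 2017.

S. Compton and G. Valiant, "Attainability of two-point testing rates for finite-sample location estimation," preprint, 2025.

H. E. Daniels, "The statistical theory of the strength of bundles of threads. I," *Proceedings of the Royal Society of London, Series A*, vol. 183, pp. 405–435, 1945.

L. Devroye, "An expanding automaton for use in stochastic optimization," *Journal of Cybernetics and Information Science*, vol. 1, pp. 82–94, 1977.

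L. Devroye and A. Krzyżak, "Random search under additive noise," in: *Modeling Uncertainty: An Examination of Stochastic Theory, Methods, and Applications*, (edited by M. Dror, P. L'Ecuyer and F. Szidarovszky), Kluwer Academic Publishers, Boston, 2002.

E. Even-Dar, S. Mannor, and Y. Mansour, "Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems," *Journal of Machine Learning Research*, vol. 7, pp. 1079–1105, 2006.

R. H. Farrell, "Asymptotic behavior of expected sample size in certain one sided tests," *Annals of Mathematical Statistics*, vol. 35, pp. 36–72, 1964.

X.-Y. Gong and M. Sellke, "Asymptotically optimal pure exploration for infinite-armed bandits," arXiv:2306.01995, 2023.

L. Lai, H. V. Poor, Y. Xin, and G. Georgiadis, "Quickest search over multiple sequences," *IEEE Transactions on Information Theory*, vol. 57, pp. 5375–5386, 2011.

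L. Li, K. Jamieson, G. DeSalvo, A. Rostamizadeh, and A. Talwalkar, "Hyperband: a novel bandit-based approach to hyperparameter optimization," *Journal of Machine Learning Research*, vol. 18(185), pp. 1–52, 2018.

E. Pilliat, "Adaptive algorithms for infinitely many-armed bandits: a unified framework," arXiv:2510.27319, 2025.

Y. Ritov and P. J. Bickel, "Achieving information bounds in non and semiparametric models," *Annals of Statistics*, vol. 18, pp. 925–938, 1990.

H. Robbins and D. Siegmund, "The expected sample size of some tests of power one," *Annals of Statistics*, vol. 2, pp. 415–436, 1974.

C. J. Stone, "Adaptive maximum likelihood estimators of a location parameter," *Annals of Statistics*, vol. 3, pp. 267–284, 1975.

S. J. Yakowitz and L. Fisher, "On sequential search for the maximum of an unknown function," *Journal of Mathematical Analysis and Applications*, vol. 41, pp. 234–259, 1973.

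J. Yao, J. Zhao, and X. Zhou, "Gap entropy and almost instance-wise optimal best-arm identification," arXiv:2609.13703, 2026.

Z. Zhou and X. Jiang, "Blind random search with noisy loss measurements: averaging, thresholding, and almost sure convergence," arXiv:2609.04636, 2026.

Z. Zhou and J. C. Spall, "Blind random search with noisy measurements: almost sure convergence and convergence rates," arXiv:2610.33302, 2026.
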